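# The Price of Monotone Capacity Allocation for Sampled Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of channel capacity to the sensors of a linear network in the fast-sampling limit, with real-valued sampling rates. Chen, Belabbas and Başar showed that, under sufficiently weak coupling, the optimal rate of each sensor is nondecreasing in the total capacity. We determine how much of this survives under arbitrary coupling, for observable networks with nonsingular process noise. For each target error, we divide the capacity that a monotone allocation needs by the least capacity possible, and we take the geometric mean of this ratio over all targets. An explicit monotone allocation has mean ratio at most $4e/\pi^2<1.102$ on every such network. Conversely, there are networks of stable scalar subsystems on which every monotone allocation has mean ratio above $1.093$. We also identify the exact worst case, about $0.4$ dB, as the value of an extremal problem for one real function. Without averaging, the best possible ratio lies between $1.12$ and $1.39$.

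## I. Introduction

This paper concerns a network manager who estimates the state of $N$ coupled linear systems over a shared channel whose capacity grows over time. Each new unit of capacity goes to some sensor and is never taken back. We ask how much estimation performance this restriction costs.

We first describe the model. Chen, Belabbas and Başar [1] showed that, as the scheduling period tends to zero, the sampled estimation problem reduces to Kalman–Bucy filtering of

$$
S_i:\quad\begin{cases}dx_i=\big(A_ix_i+\epsilon\sum_{j\ne i}A_{ij}x_j\big)dt+G_i\,dw_i,\\ dz_i=\sqrt{r_i}\,c_i^\top x_i\,dt+d\nu_i .\end{cases}\tag{1}
$$

Here $r_i=r_{\min}+\gamma_i$ is the rate of sensor $i$, with $r_{\min}>0$ fixed and $\gamma_i\ge0$ real. We call $\sigma=\sum_i\gamma_i$ the capacity. Let $f(\sigma)$ be an allocation of $\sigma$ that minimizes the steady-state error.

Theorem 2 of [1] assumes observable, regular subsystems with nonsingular noise. It states that $f$ is entrywise nondecreasing on a given bounded range of capacities if $|\epsilon|$ is small enough. In that regime monotonicity costs nothing. We find the best statement of this kind that holds for every coupling, when the cost is averaged over target errors.

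For a fixed capacity, the allocation problem is a convex program [2], [3]. Its static counterpart is Bayesian $A$-optimal design, which Sagnol and Pauwels [4] rewrote as a group lasso. Our Lemma 1 is a dynamic version of their formula. Mairal and Yu [5] showed that lasso paths can have exponentially many pieces, but counting pieces does not show that every monotone path is noticeably suboptimal. Mussmann [6] recently bounded the approximation ratio of one nested rule, the greedy one, for discrete Bayesian designs.

Nested solutions are also the subject of incremental optimization [7]–[9], where objectives summed over the budget appear in [10]. Our allocation is a fractional form of the randomized geometric scaling used in online bidding [7]. That idea, together with convexity, gives a ratio of $e$ at every capacity and $e/2$ in the mean. The question is also analogous to the near successive refinability of sources, proved by Lastras and Berger [11]. We know of no earlier lower bound on the cost of monotonicity for (1).

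Our approach is as follows. Section II defines the price of monotonicity and puts the estimation error in least-squares form. Section III proves the upper bounds by passing the optimal estimators through a low-pass filter in the variable $\log\sigma$. Section IV constructs networks that are translation invariant in $\log\sigma$ and proves that no network is worse than these.

**Definitions and notations.** We write $\operatorname{Sp}[\sigma]=\{\gamma\in\mathbb R^N_+:\sum_i\gamma_i=\sigma\}$ and $x_+=\max(x,0)$. Convolution is denoted by $*$, and $\hat h(\omega)=\int h(s)e^{-\mathrm i\omega s}ds$. Integrals without limits are over $\mathbb R$. The quotient $\|\beta\|^2/0$ is $0$ if $\beta=0$ and $+\infty$ otherwise.

## II. Problem Formulation

### A. The monotone allocation problem

Let $A$ be the drift matrix of the whole network (1), and let $G=\operatorname{diag}(G_1,\dots,G_N)$. Let $C_i$ be $c_i$ padded with zeros, so that $C_i^\top x=c_i^\top x_i$.

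**Assumption 1.** The pair $(A,[C_1,\dots,C_N])$ is observable, and $G$ is nonsingular.

The estimation error is $\eta(\gamma)=\operatorname{tr}\Sigma(\gamma)$, where $\Sigma(\gamma)$ is the positive definite solution of

$$
A\Sigma+\Sigma A^\top-\Sigma\Big(\sum_i r_iC_iC_i^\top\Big)\Sigma+GG^\top=0.\tag{2}
$$

Set
$$\eta^*(\sigma)=\min_{\operatorname{Sp}[\sigma]}\eta,\qquad \eta_\infty=\inf_\gamma\eta(\gamma),\qquad \Delta=\eta(0)-\eta_\infty .$$
If all $\gamma_i>0$, then $\Sigma(\gamma)\le\Sigma(0)$, and (2) rules out equality. Hence $\Delta>0$.

**Definition 1.** A **monotone allocation** is an entrywise nondecreasing map $g:\mathbb R_+\to\mathbb R^N_+$ with $g(\sigma)\in\operatorname{Sp}[\sigma]$. Let $\mathcal G$ be the set of these maps. The **loss** of $g$ and the **price of monotonicity** of the network are

$$
L(g)=\frac1\Delta\int_0^\infty\big[\eta(g(\sigma))-\eta^*(\sigma)\big]\frac{d\sigma}{\sigma},\qquad \ell=\inf_{g\in\mathcal G}L(g).
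$$

To interpret the loss, fix a target error $d$. Let $\sigma_g(d)$ be the least capacity at which $g$ reaches $d$, and let $\sigma_*(d)$ be the least capacity at which any allocation does. Exchanging the order of integration gives

$$
L(g)=\frac1\Delta\int_{\eta_\infty}^{\eta(0)}\log\frac{\sigma_g(d)}{\sigma_*(d)}\,\mathrm dd .
$$

Thus $e^{L(g)}$ is the geometric mean of the capacity ratio, with the target uniformly distributed over its range.

### B. A least-squares form of the error

**Lemma 1.** *Under Assumption 1, there are a real Hilbert space $\mathcal H$, a vector $y\in\mathcal H$ with $\|y\|^2=\Delta$, and bounded operators $X_i$ from a Hilbert space into $\mathcal H$, such that*

$$
\eta(\gamma)-\eta_\infty=\zeta(\gamma):=\Big\langle y,\Big(I+\sum_i\gamma_iX_iX_i^*\Big)^{-1}y\Big\rangle .\tag{3}
$$

The proof is in Appendix A. Completing squares shows that any function of the form (3) satisfies

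$$
\zeta(\gamma)=\min_\beta\ \Big\|y-\sum_iX_i\beta_i\Big\|^2+\sum_i\frac{\|\beta_i\|^2}{\gamma_i},\tag{4}
$$

$$
\zeta(\gamma)=\max_u\ 2\langle u,y\rangle-\|u\|^2-\sum_i\gamma_i\|X_i^*u\|^2.\tag{5}
$$

The maximizer is the **residual** $u=(I+\sum_i\gamma_iX_iX_i^*)^{-1}y$, and the minimizer is $\beta_i=\gamma_iX_i^*u$. They satisfy

$$
u=y-\sum_iX_i\beta_i,\qquad \zeta=\langle u,y\rangle,\qquad \partial\zeta/\partial\gamma_i=-\|X_i^*u\|^2 .
$$

In particular, $\zeta$ is convex and nonincreasing. Let $\zeta^*(\sigma)$ be its minimum on $\operatorname{Sp}[\sigma]$, and let $f(\sigma)$ be the minimizer of least norm. The map $f$ is Borel, being the limit as $\delta\downarrow0$ of the continuous minimizers of $\zeta+\delta\|\gamma\|^2$.

When working with a given network, we rescale $\zeta$ so that $\|y\|=1$. Let $\xi(t)$ and $\beta_i(t)$ be the residual and the minimizer at $\gamma=f(e^t)$, and set

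$$
J(t)=\zeta^*(e^t),\qquad \psi(t)=\sum_i\frac{\|\beta_i(t)\|^2}{f_i(e^t)} .
$$

By (4), $J=\|\xi\|^2+\psi$.

**Lemma 2.** *The following hold.*

1. $\int\psi=1$.
2. *For $\vartheta<2$, we have $\|\xi(t)\|^2+\vartheta\psi(t)\le\zeta^*((2-\vartheta)e^t)$. Moreover, $\zeta^*(\sigma)$ is concave in $1/\sigma$.*
3. *$J(t)$ and $\xi(t)$ decay exponentially as $t\to\infty$, and $y-\xi(t)$ decays exponentially as $t\to-\infty$.*

*Proof.* Let $\mu=\max_i\|X_i^*\xi(t)\|^2$. By optimality, the maximum is attained at every $i$ with $f_i(e^t)>0$. Hence $\psi(t)=e^t\mu$. Taking $u=\xi(t)$ in (5) gives

$$\zeta^*(\sigma)\ge J(t)-\mu(\sigma-e^t)\qquad\text{for all }\sigma\ge0.$$

So $-\mu$ is a subgradient at $e^t$ of the convex function $\zeta^*$, which decreases continuously from $1$ to $0$. This proves item 1.

The choice $\sigma=(2-\vartheta)e^t$ gives the inequality in item 2. Writing $\gamma=\sigma\gamma'$ in (4), with $\gamma'\in\operatorname{Sp}[1]$, exhibits $\zeta^*$ as a minimum of affine functions of $1/\sigma$.

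For item 3, we have $y-\xi=\sum_if_iX_iX_i^*\xi=O(e^t)$. By (2), $\zeta^*$ is semialgebraic. A semialgebraic function that tends to zero at infinity is $O(\sigma^{-a})$ for some $a>0$ [13]. Finally, $\|\xi\|^2\le J$. ∎

## III. A Nearly Optimal Monotone Allocation

For $\lambda>0$, define the **look-ahead allocation**

$$
g_\lambda(\sigma)=\frac1\lambda\int_0^{\lambda\sigma}f(s)\,\frac{ds}{s}.\tag{6}
$$

It belongs to $\mathcal G$. It divides each new unit of capacity in the proportions that are optimal for $\lambda$ times the current capacity. Our first main result is the following.

**Theorem 1.** *Let $\lambda=\pi^2/4$. For every network satisfying Assumption 1:*

1. $L(g_\lambda)\le\log(4e/\pi^2)$.
2. $\eta(g_\lambda(1.39\,\sigma))\le\eta^*(\sigma)$ *for all $\sigma\ge0$.*

### A. On averages of optimal estimators

By a **filter** we mean a real, bounded, exponentially decaying function $h$ supported on $[0,\infty)$ with $\int h=1$. It may change sign.

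**Lemma 3.** *For every filter $h$, every $\lambda>0$ and every $t$,*

$$
\zeta\big(g_\lambda(e^t/\lambda)\big)\le\|(h*\xi)(t)\|^2+\lambda\,(h^2*\psi)(t).
$$

*Proof.* The allocation on the left is $\gamma=\lambda^{-1}\int_0^\infty f(e^{t-s})\,ds$. Insert the vectors $(h*\beta_i)(t)$ in (4). Since $\int h=1$, the first term is $\|(h*\xi)(t)\|^2$. By Cauchy–Schwarz,

$$
\|(h*\beta_i)(t)\|^2\le\lambda\gamma_i\int_0^\infty h(s)^2\,\frac{\|\beta_i(t-s)\|^2}{f_i(e^{t-s})}\,ds .
$$

Divide by $\gamma_i$ and sum over $i$. ∎

If $h\ge0$, Jensen's inequality gives $\|h*\xi\|^2\le h*\|\xi\|^2$. After integration in $t$, the weaker condition $|\hat h|\le1$ is enough.

**Proposition 1.** *If $h$ is a filter with $|\hat h|\le1$, then*

$$
L(g_\lambda)\le\lambda\int h^2+\int s\,h(s)\,ds-1-\log\lambda .\tag{7}
$$

*Proof.* Since $\int h=1$,

$$
V(t):=(h*\|\xi\|^2)(t)-\|(h*\xi)(t)\|^2=\frac12\iint h(a)h(b)\,\|\xi(t-a)-\xi(t-b)\|^2\,da\,db .
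$$

Let $Z$ be the Fourier transform of the distributional derivative $\xi'$. By item 3 of Lemma 2, $Z$ is a continuous function. Plancherel's identity gives

$$
\int\|\xi(t-a)-\xi(t-b)\|^2dt=\frac1\pi\int\frac{1-\cos\omega(a-b)}{\omega^2}\,\|Z(\omega)\|^2d\omega ,
$$

and the left side is $O(1+|a-b|)$. Fubini's theorem therefore applies, and

$$
\int V=\frac1{2\pi}\int\frac{1-|\hat h(\omega)|^2}{\omega^2}\,\|Z(\omega)\|^2d\omega\ge0 .
$$

Lemma 3 now reads

$$\zeta(g_\lambda(e^t/\lambda))\le \big(h*J-h*\psi+\lambda\,h^2*\psi-V\big)(t).$$

Subtract $J(t-\log\lambda)$ and integrate in $t$. Because $J$ decreases from $1$ to $0$, we have $\int[J(t-s)-J(t-\log\lambda)]\,dt=s-\log\lambda$. Together with $\int\psi=1$, this gives (7). ∎

The choice $h=\frac12\mathbf 1_{[0,2]}$, $\lambda=2$ gives the ratio $e/2$ mentioned in the introduction. We do better with filters whose gain approaches Bode's ideal cutoff characteristic [12].

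### B. Analysis and proof of Theorem 1

*Proof of item 1.* Let

$$Q_j(z)=\prod_{l=1}^j\big(z-\mathrm i e^{\mathrm i\pi l/(j+1)}\big).$$

This polynomial is real, and its roots lie in the open left half-plane. It satisfies

$$
|Q_j(\mathrm i\omega)|^2=1+\omega^2+\dots+\omega^{2j},\qquad Q_j(0)=1,\qquad Q_j'(0)=\sum_{l=1}^j\sin\frac{\pi l}{j+1}=\cot\frac{\pi}{2j+2}.
$$

Let $h_j$ be the impulse response of $Q_{j-1}(\pi z/2)/Q_j(\pi z/2)$. It is a filter, and $|\hat h_j(\omega)|\le\min\{1,2/(\pi|\omega|)\}$. Plancherel's identity gives $\int h_j^2\le4/\pi^2=1/\lambda$. Also, as $j\to\infty$,

$$
\int s\,h_j(s)\,ds=\frac\pi2\Big(\cot\frac{\pi}{2j+2}-\cot\frac{\pi}{2j}\Big)\longrightarrow1 .
$$

So (7) yields $L(g_\lambda)\le1-\log(\pi^2/4)$. ∎

*Proof of item 2.* Let $z>0$ solve $4(z-1+e^{-z})=\lambda$. Then $z<1.361$. Put $\vartheta(s)=2(1-e^{s/2-z})$ on $[0,2z]$, and let $h=\vartheta/\lambda$ there and $h=0$ elsewhere. This is a nonnegative filter.

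Let $\sigma=e^t/\lambda$. Lemma 3, Jensen's inequality and item 2 of Lemma 2 give

$$
\zeta(g_\lambda(\sigma))\le\int_0^{2z}h(s)\,\zeta^*\big((2-\vartheta(s))e^{t-s}\big)\,ds\le\zeta^*(\sigma'),
$$

where

$$
\frac1{\sigma'}=\int_0^{2z}\frac{h(s)e^{s-t}}{2-\vartheta(s)}\,ds=\frac{(e^z-1)^2}{\lambda^2\sigma}<\frac{1.39}{\sigma}.
$$

Since $\zeta^*$ is nonincreasing, the claim follows. ∎

## IV. The Worst-Case Price of Monotonicity

We now show that item 1 of Theorem 1 cannot be improved by as much as one percent in capacity, and we identify the exact constant.

**Definition 2.** An **$\varepsilon$-cascade** is a network of scalar subsystems in which all $G_i$ and $c_i$ are nonzero, and $A$ is lower triangular with negative diagonal and with off-diagonal entries at most $\varepsilon$ in modulus.

Cascades satisfy Assumption 1. Their subsystems also satisfy the assumptions of [1].

Let $\mathcal K$ be the set of continuous, compactly supported $k:\mathbb R\to\mathbb R$ with $\int k=1$. For $k\in\mathcal K$, put

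$$
\varphi(s)=\int(v-s)_+k(v)\,dv,\qquad M(k)=\sup_{s\in\mathbb R}\,e^s\!\int_s^\infty\varphi^2,\qquad \Lambda(k)=\frac1\pi\int\frac{|\hat k|-\operatorname{Re}\hat k}{\omega^2}\,d\omega ,
$$

and define

$$
D(k)=2\varphi(0)-\Lambda(k)-\log M(k)-2,\qquad \ell^*=\sup_{k\in\mathcal K}D(k).\tag{8}
$$

Our second main result says that $\ell^*$ is the supremum of the price of monotonicity.

**Theorem 2.** *The following hold.*

1. *Every network satisfying Assumption 1 has $\ell\le\ell^*$.*
2. *For all $\varepsilon>0$, $r_{\min}>0$ and $d<\ell^*$, there is an $\varepsilon$-cascade with $\ell>d$. Its number of subsystems depends on $d$.*
3. $1.093<\frac98e^{-1/35}\le e^{\ell^*}\le 4e/\pi^2<1.102$.

**Remark 1.** Item 2 does not contradict [1], where the admissible coupling depends on the subsystems. Our cascades contain one very slow subsystem and have widely different noise levels.

### A. On static problems and cascades

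A **static problem** is a function (3) in which each $X_j$ is a single vector of $\mathcal H$, regarded as an operator on $\mathbb R$, and $X_N=0$. Here $y$ need not be a unit vector. Cascades reproduce every static problem.

**Lemma 4.** *Let $\zeta$ be a static problem, and let $\varepsilon,\delta,r_{\min},\sigma_{\max}>0$. There are an $\varepsilon$-cascade with $N$ subsystems and constants $\kappa_1,\kappa_2>0$ such that*

$$|\kappa_1\eta(\kappa_2\gamma)-\zeta(\gamma)|\le\delta\qquad\text{for all }\gamma\in\mathbb R^N_+\text{ with }\textstyle\sum_j\gamma_j\le\sigma_{\max}.$$

The proof is in Appendix B. The constant $\kappa_2$ is harmless, because $\sigma\mapsto g(\kappa_2\sigma)/\kappa_2$ belongs to $\mathcal G$ whenever $g$ does.

As a first application, we show that the ratio $4e/\pi^2$ cannot be guaranteed at every capacity.

**Proposition 2.** *For all $\varepsilon,r_{\min}>0$, there are an $\varepsilon$-cascade with three subsystems and a capacity $\sigma_0$ such that every $g\in\mathcal G$ has $\eta(g(1.12\,\sigma))>\eta^*(\sigma)$ for $\sigma=\sigma_0$ or for $\sigma=4\sigma_0$.*

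*Proof.* For large $H$, take in $\mathbb R^2$

$$y=(H,H),\qquad X_1=\big(H,-\tfrac{3}{2H}\big),\qquad X_2=(H/\sqrt7,\,0),\qquad X_3=0.$$

In (4), use sensor 1 alone with $\beta_1=1$ at capacity $1$, and sensor 2 alone with $\beta_2=\sqrt7$ at capacity $4$. This gives

$$\zeta^*(1)+\zeta^*(4)\le2H^2+5.75+O(H^{-2}).$$

In (5), the vector $u=(a/H,H)$ gives

$$\zeta(\gamma)\ge H^2+2a-\gamma_1(a-\tfrac32)^2-\gamma_2a^2/7-a^2/H^2.$$

Use $a=8/3$ at $\gamma=g(1.12)$ and $a=8/5$ at $\gamma=g(4.48)$, and add. By monotonicity, the first $1.12$ units of capacity appear in both bounds. Their total coefficient is at most

$$\max\big\{\tfrac{49}{36}+\tfrac1{100},\ \tfrac{64}{63}+\tfrac{64}{175}\big\}<1.382.$$

The remaining $3.36$ units have coefficient at most $\frac{64}{175}<0.366$. Hence

$$\zeta(g(1.12))+\zeta(g(4.48))\ge2H^2+5.755-O(H^{-2}).$$

Fix $H$ large and apply Lemma 4 with $\delta$ small. ∎

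### B. On a translation-invariant family of examples

We will twice use the identity

$$
2\langle u,y\rangle-\|u\|^2-\|y-a\|^2=2\langle u,a\rangle-\|y-a-u\|^2,\tag{9}
$$

which holds for any three vectors.

**Proposition 3.** *Let $k\in\mathcal K$ and $0<d<D(k)$. There are a static problem and numbers $t_0<t_1$ such that*

$$
\inf_{g\in\mathcal G}\int_{t_0}^{t_1}\big[\zeta(g(e^t))-\zeta^*(e^t)\big]\,dt>d\,\|y\|^2 .
$$

*Proof.* Since $\pi^{-1}\int(1-\cos\omega v)\,\omega^{-2}d\omega=|v|$, we have

$$2\varphi(0)-\Lambda(k)=\int v\,k(v)\,dv+\frac1\pi\int\frac{1-|\hat k|}{\omega^2}\,d\omega .$$

Translating $k$ changes this quantity and $\log M(k)$ by the same amount. We may thus assume that $M(k)=1$. Let $k$ be supported in $[-B,B]$.

*The construction.* For large $P$, let $\mathcal H=L^2(\mathbb R/P\mathbb Z)$, with frequencies $\omega_j=2\pi j/P$. Let $\mathcal A$ and $\mathcal B$ be the Fourier multipliers with symbols $|\hat k|^{1/2}$ and $\overline{\hat k}/|\hat k|^{1/2}$, the latter being $0$ where $\hat k=0$. Both are real operators and fix the constants. The product $\mathcal B^*\mathcal A$ is convolution with the periodization of $k$.

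Let $S(x)=\frac12-x/P$ on $[0,P)$, and let $[t_0,t_1]=[B,P-2B]$. For $t,v$ in this interval, define

$$
a_v=\mathcal A\mathbf 1_{[0,v]},\qquad u_t=\mathcal B\mathbf 1_{[t,P-B]},\qquad y=\mathcal B\mathbf 1_{[0,P-B]}+(\mathcal A-\mathcal B)S .
$$

The sensors are the zero vector and the vectors $X_v=e^{-v/2}a_v$, where $v$ runs over a fine finite grid in $[t_0,t_1]$ that contains $t_0$.

*Inner products.* The margins of length $B$ ensure that neither the periodization nor the endpoints $0$ and $P-B$ contribute to $\langle u_t,a_v\rangle$. Thus

$$
\langle u_t,a_v\rangle=\int_t^\infty\!\!\int_{-\infty}^vk(x-x')\,dx'\,dx=\varphi(t-v).\tag{10}
$$

Since $\mathbf 1_{[0,t]}=t/P+S-S(\cdot-t)$, we have $y-a_t-u_t=(\mathcal A-\mathcal B)S(\cdot-t)$. By Parseval's identity,

$$
\|y-a_t-u_t\|^2=\Lambda_P:=\frac2P\sum_{j\ne0}\frac{|\hat k(\omega_j)|-\operatorname{Re}\hat k(\omega_j)}{\omega_j^2}.\tag{11}
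$$

Both $|\hat k|-1$ and $\operatorname{Re}\hat k-1$ are $O(\min\{1,\omega^2\})$. So the Riemann sums $\Lambda_P$ converge to $\Lambda(k)$. For the same reason,

$$\|\mathcal B\mathbf 1_{[0,P-B]}\|^2\le P+\frac4P\sum_{j\neq0}\frac{\big||\hat k(\omega_j)|-1\big|}{\omega_j^2}=P+O(1).$$

Hence $\|y\|^2\le P+O(\sqrt P)$.

*The error at capacity $e^t$.* Give all the capacity to the largest grid point $v\le t$, and take $\beta_v=e^{v/2}$ in (4). The map $v\mapsto a_v$ is continuous, so on a fine enough grid

$$\zeta^*(e^t)\le\|y-a_t\|^2+1+1/P.$$

Now let $g\in\mathcal G$, and take $u=u_t$ in (5). Using (9)–(11), we obtain

$$
\zeta(g(e^t))-\zeta^*(e^t)\ge2\varphi(0)-\Lambda_P-1-\frac1P-\sum_vg_v(e^t)\,e^{-v}\varphi(t-v)^2 .\tag{12}
$$

*The use of monotonicity.* The entries of $g$ are Lipschitz, with $g_v'\ge0$ and $\sum_vg_v'\le1$. Write

$$g_v(e^t)=g_v(e^{t_0})+\int_{t_0}^te^\tau g_v'(e^\tau)\,d\tau .$$

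Since $M(k)=1$, every sensor $v$ satisfies

$$\int_\tau^\infty e^{-v}\varphi(t-v)^2\,dt\le e^{-\tau}\qquad\text{for all }\tau .$$

Exchanging the integrations in $t$ and $\tau$, we find that the last sum in (12) has integral at most $1+(t_1-t_0)$ over $[t_0,t_1]$.

The integral of the left side of (12) is therefore at least

$$(P-3B)\big(2\varphi(0)-\Lambda_P-2-1/P\big)-1=(D(k)+o(1))\,P,$$

uniformly in $g$. This exceeds $d\|y\|^2$ for large $P$. ∎

### C. Analysis and proof of Theorem 2

It remains to show that these examples are the worst possible. From an arbitrary network we extract a function $k$, by correlating the residuals of a best monotone allocation with the optimal estimators.

**Proposition 4.** *Every network satisfying Assumption 1 has $\ell\le\ell^*$.*

*Proof.* We use the notation of Section II-B, with $\|y\|=1$. Theorem 1 gives $\ell<\infty$.

*Step 1: a finite window.* The set $\mathcal G$ is convex. It is compact for locally uniform convergence, because its entries are $1$-Lipschitz. Let $g^T\in\mathcal G$ minimize

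$$\int_{-T}^T[\zeta(g(e^t))-J(t)]\,dt,$$

and let $\ell_T\le\ell$ be the minimum. The integrand is nonnegative, so $\ell_T$ increases with $T$. Any limit point $g$ of $g^T$ has $L(g)\le\lim\ell_T$. Hence $\ell_T\to\ell$.

For $|t|\le T$, let $u(t)$ be the residual at $g^T(e^t)$, and put

$$a(t)=y-\xi(t),\qquad \mu_i(t)=\|X_i^*u(t)\|^2,\qquad\theta=\int_{-T}^T\mu(t)^\top g^T(e^t)\,dt .$$

The first-order optimality condition for $g^T$ is

$$
\int_{-T}^T\mu(t)^\top g(e^t)\,dt\le\theta\qquad\text{for all }g\in\mathcal G.\tag{13}
$$

Extend the pair $(a,u)$ by $(0,y)$ for $t<-T$ and by $(y,0)$ for $t>T$. Both functions have norm at most $1$. Define the continuous function

$$\Phi(s)=\int\langle u(t),a(t-s)\rangle\,dt .$$

It vanishes for $s>2T$ and is affine with slope $-1$ for $s<-2T$. Integrating (9), and using (5) and $\|\xi\|^2=J-\psi$, we get

$$
2\Phi(0)-\int\|y-a-u\|^2=\ell_T+\theta+\int_{-T}^T\psi .\tag{14}
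$$

*Step 2: the tails of $\Phi$.* Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1(s)$ is the part of the integral in which both $t$ and $t-s$ lie in $[-T,T]$. For $t,v\in[-T,T]$, Cauchy–Schwarz gives

$$\langle u(t),a(v)\rangle^2=\Big(\sum_i\langle X_i^*u(t),\beta_i(v)\rangle\Big)^2\le\big(\mu(t)^\top f(e^v)\big)\,\psi(v).$$

Since $\int\psi=1$, a second application gives $\Phi_1(s)^2\le\int_{-T}^T\mu(t)^\top f(e^{t-s})\,dt$. By (6) and (13),

$$
\int_s^\infty\Phi_1^2\le e^{-s}\int_{-T}^T\mu(t)^\top g_{e^{-s}}(e^t)\,dt\le\theta e^{-s}.
$$

The function $\Phi_2$ vanishes for $s\ge0$. For $s<0$ it is an integral over $[s-T,-T)\cup(T+s,T]$, so $|\Phi_2(s)|\le2|s|$.

We claim that $\Phi_2(s)\to0$ as $T\to\infty$, for each fixed $s$. On the first interval, $a(t-s)\to0$ by Lemma 2. On the second, $u(t)\to0$. Indeed, $\zeta(g^T(e^t))$ is nonincreasing in $t$, so for $0<t\le T$,

$$\|u(t)\|^2\le\zeta(g^T(e^t))\le\frac1t\Big(\ell+\int_0^\infty J\Big).$$

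By dominated convergence, $\varepsilon_T:=\int e^s\Phi_2(s)^2ds\to0$. Combining the two parts,

$$
e^s\int_s^\infty\Phi^2\le\big(\sqrt\theta+\sqrt{\varepsilon_T}\big)^2\qquad\text{for all }s.\tag{15}
$$

*Step 3: the function $k$.* Let $\chi$ be a smooth even probability density supported in $[-\delta,\delta]$, with $\hat\chi\ge0$. Put $k=(\chi*\Phi)''$. Then $k\in\mathcal K$, and its associated function is $\varphi=\chi*\Phi$. By (15) and Jensen's inequality,

$$M(k)\le e^\delta\big(\sqrt\theta+\sqrt{\varepsilon_T}\big)^2.$$

Let $U$ and $Y$ be the Fourier transforms of the compactly supported distributions $-u'$ and $a'$. With the Hermitian inner product, $\hat k=\hat\chi\,\langle U,Y\rangle$. We have

$$2\big(|\langle U,Y\rangle|-\operatorname{Re}\langle U,Y\rangle\big)\le\|U-Y\|^2,$$

and $U-Y$ is the transform of $(y-a-u)'$. Since $0\le\hat\chi\le1$, Plancherel's identity gives

$$\Lambda(k)\le\frac1{2\pi}\int\frac{\|U-Y\|^2}{\omega^2}\,d\omega=\int\|y-a-u\|^2 .$$

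Let $\delta\to0$ and use (14):

$$\ell^*\ge\ell_T+\theta+\int_{-T}^T\psi-2\log\big(\sqrt\theta+\sqrt{\varepsilon_T}\big)-2 .$$

Now apply $\log x\le x-1$ and $2\sqrt\theta\le1+\theta$. This gives

$$\ell^*\ge\ell_T+\int_{-T}^T\psi-1-2\sqrt{\varepsilon_T}.$$

The right side tends to $\ell$ as $T\to\infty$. ∎

The last ingredient is an explicit choice of $k$, which is verified in Appendix C.

**Lemma 5.** *There is $k\in\mathcal K$ with $D(k)\ge\log\frac98-\frac1{35}$.*

*Proof of Theorem 2.* Item 1 is Proposition 4. Lemma 5 gives the lower bound in item 3, and in particular $\ell^*>0$.

For item 2, we may assume $d>0$. Choose $k$ with $D(k)>d$, and take the static problem of Proposition 3. Denote the infimum there by $I_0$, so that $I_0>d\|y\|^2$. Apply Lemma 4 with $\sigma_{\max}=e^{t_1}$. The resulting cascade has $\kappa_1\Delta\le\kappa_1\eta(0)\le\|y\|^2+\delta$. The integrand in Definition 1 is nonnegative, so for small $\delta$,

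$$\ell\ge\frac{I_0-2\delta(t_1-t_0)}{\|y\|^2+\delta}>d .$$

Finally, item 2 and Theorem 1 together give $\ell^*\le\log(4e/\pi^2)$. ∎

## V. Conclusions

We have determined how far the monotonicity theorem of [1] extends beyond weak coupling, for the fast-sampling model under Assumption 1. The worst-case mean cost of monotonicity is exactly the constant $\ell^*$ of (8). It corresponds to between $9.3\%$ and $10.2\%$ of additional capacity, that is, between $0.387$ and $0.421$ dB. Cascades of stable scalar subsystems approach it. The look-ahead allocation (6), with $\lambda=\pi^2/4$, stays within the upper figure for every size and coupling.

We have not found a closed form for $\ell^*$, and we do not claim that it equals $\log(4e/\pi^2)$. For a guarantee at every single capacity, Proposition 2 and Theorem 1 place the best ratio between $1.12$ and $1.39$. Its exact value remains open.

## Appendix A

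This appendix proves Lemma 1. Equation (2) is the Riccati equation of a linear-quadratic regulator [14]. Consequently, with Frobenius norms,

$$
\eta(\gamma)=\min\int_0^\infty\Big(\|G^\top\Xi\|^2+\sum_i\frac{\|v_i\|^2}{r_i}\Big)dt\quad\text{subject to}\quad\dot\Xi=A^\top\Xi+\sum_iC_iv_i,\quad\Xi(0)=I .
$$

We split each control using

$$\frac{\|v_i\|^2}{r_{\min}+\gamma_i}=\min_{v_i=v_i^0+\beta_i}\ \frac{\|v_i^0\|^2}{r_{\min}}+\frac{\|\beta_i\|^2}{\gamma_i}.$$

Give the square-integrable pairs $(\Xi,v^0)$ the squared norm $\int_0^\infty(\|G^\top\Xi\|^2+\|v^0\|^2/r_{\min})\,dt$. Since $G$ is nonsingular, they form a Hilbert space. Let $\mathcal V$ be the closed subspace of pairs that solve the differential equation with $\Xi(0)=0$ and $\beta=0$.

By observability, some feedback $v^0=K\Xi$ is stabilizing. For $\beta_i\in L^2$, it produces a particular solution $y^0-\sum_iX_i^0\beta_i$ with $\Xi(0)=I$, where the operators $X_i^0$ are bounded. All other solutions differ from this one by elements of $\mathcal V$. Projecting $y^0$ and the $X_i^0$ onto $\mathcal V^\perp$ therefore expresses $\eta(\gamma)$ in the form (4).

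The component of $y$ orthogonal to the ranges of all the $X_i$ adds a constant to (4). Letting all $\gamma_i\to\infty$ shows that this constant is $\eta_\infty$. Removing that component gives (3), and $\|y\|^2=\zeta(0)=\Delta$. ∎

## Appendix B

This appendix proves Lemma 4. After enlarging $\mathcal H$ and perturbing the vectors slightly, we may assume that $y,X_1,\dots,X_{N-1}$ are linearly independent. Write $y=\sum_{j<N}b_jX_j+y_\perp$, with $y_\perp\ne0$ orthogonal to the $X_j$. Let $\Gamma$ be the Gram matrix of $X_1,\dots,X_{N-1}$. Then

$$
\zeta(r)=\|y_\perp\|^2+b^\top(\Gamma^{-1}+R)^{-1}b,\qquad R=\operatorname{diag}(r_1,\dots,r_{N-1}).
$$

Factor $\Gamma^{-1}=F^\top W^{-1}F$, where $F$ is lower triangular with diagonal entries $-1$ and $W$ is positive diagonal. For $\alpha>0$, consider the network

$$
A=\begin{pmatrix}F&0\\ b^\top&-\alpha\end{pmatrix},\qquad G=\operatorname{diag}(W^{1/2},\|y_\perp\|),\qquad c_1=\dots=c_{N-1}=1,\quad c_N=0 .
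$$

Denote the blocks of $\Sigma$ by $\Pi^{-1}$, $p$ and $\Sigma_{NN}$. Equation (2) becomes

$$\Pi F+F^\top\Pi+\Pi W\Pi=R,$$
$$(R-\Pi F+\alpha\Pi)\,p=b,$$
$$2\alpha\Sigma_{NN}=\|y_\perp\|^2+2b^\top p-p^\top Rp .$$

The matrix $\Pi$ does not depend on $\alpha$. Put $E=F+W\Pi$. The first equation gives

$$E^\top W^{-1}E=\Gamma^{-1}+R,\qquad R-\Pi F=E^\top\Pi .$$

So $E$ is invertible, and $p\to p_0=(E^\top\Pi)^{-1}b$ as $\alpha\to0$. Moreover,

$$2b^\top p_0-p_0^\top Rp_0=p_0^\top\Pi W\Pi p_0=b^\top(\Gamma^{-1}+R)^{-1}b .$$

Hence $2\alpha\Sigma_{NN}\to\zeta(r)$, uniformly for $r$ in bounded subsets of $\mathbb R_+^N$.

Next, replace each state $x_j$ by $\rho^jx_j$, where $\rho>0$ is independent of $\alpha$. The $(i,j)$ entry of $A$ is multiplied by $\rho^{i-j}$. For small $\rho$, all off-diagonal entries are then at most $\varepsilon$ in modulus. The variances of the first $N-1$ errors do not depend on $\alpha$, so in the new coordinates $2\alpha\rho^{-2N}\operatorname{tr}\Sigma\to\zeta(r)$.

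Fix $\alpha$ small and set $\kappa_1=2\alpha\rho^{-2N}$. Since $A$ is Hurwitz, $\Sigma$ is jointly continuous in the rates and the sensor gains. We may therefore replace $c_N=0$ by a small nonzero number.

Finally, take $r_j=r'+\gamma_j$ with $r'>0$ small. This proves the lemma when the minimum rate is $r'$. Multiplying every $c_j^2$ by $r'/r_{\min}$ converts it to the prescribed $r_{\min}$, with $\kappa_2=r_{\min}/r'$. ∎

## Appendix C

This appendix proves Lemma 5. Let $k_0$ be the autocorrelation of $6x(1-x)\mathbf 1_{[0,1]}(x)$. It is even and of class $C^2$, and $k_0(1-v)=6v^3-6v^4+\frac65v^5$ for $0\le v\le1$. Put

$$k_1=k_0-k_0''/40,\qquad k(s)=k_1(s/10)/10 .$$

Then $k\in\mathcal K$, and $\hat k_1=(1+\omega^2/40)\hat k_0\ge0$. So $\Lambda(k)=0$ and $|k_1|\le k_1(0)=\frac32$.

We have $\varphi(s)=10\,p(s/10)$, where $p(x)=\int(v-x)_+k_1(v)\,dv$. The function $p$ vanishes on $[1,\infty)$. For $v,s\in[0,1]$,

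$$
p(1-v)=v^3q(v),\qquad q(v)=-0.15+0.15v+0.27v^2-0.2v^3+\tfrac1{35}v^4,
$$

$$
p(-s)=\tfrac{69}{700}+0.5s+0.75s^2-0.15s^3-0.5s^4+0.33s^5-\tfrac1{35}s^7 .
$$

Thus $2\varphi(0)-2=-\frac1{35}$, and it suffices to prove $M(k)\le\frac89$. Let $w_0=\sqrt{2/225}=0.09428\ldots$ The required inequality is

$$
\Psi(x):=\int_x^\infty p^2-\frac{w_0^2}{10}\,e^{-10x}\le0\qquad\text{for all }x .
$$

With $w(x)=e^{5x}p(x)$, we have $\Psi'=e^{-10x}(w_0^2-w^2)$. We first show that $\{|w|>w_0\}$ is an interval. The polynomial $q$ is increasing on $[0,1]$, is concave on $[0.6,1]$, and has a zero $v_1\in(0.6,0.625)$.

1. *The range $x=-s\le0$.* Since $\hat k_1\ge0$,
$$p(-s)-\frac s2=\frac1{2\pi}\int\frac{1-\hat k_1(\omega)\cos\omega s}{\omega^2}\,d\omega\ge p(0).$$
Also $p'(-s)\ge-\frac12-\frac32s$. Hence $5p+p'\ge s-\frac1{140}$, and $w$ is positive and increasing on $(-\infty,-\frac1{140}]$. On $[-\frac1{140},0]$, we have $w\ge\frac{69}{700}e^{-1/28}>0.095>w_0$.

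2. *The range $x=1-v$ with $v_1<v\le1$.* By concavity, $q'/q\ge q'(1)/q(1)=\frac{143}{69}>2$. Thus $\frac{d}{dv}\log w=-5+3/v+q'/q>0$. So $w$ decreases to $0$ as $x$ goes from $0$ to $1-v_1$.

3. *The range $x=1-v$ with $0\le v\le v_1$.* The cubic $0.12v-0.27v^2+0.2v^3$ has critical points $0.4$ and $0.5$, and stays below $0.02$ on $[0,0.625]$. Hence $0\le-q\le0.17-0.27v\le0.09\,e^{8/9-3v}$. It follows that
$$|w|\le0.09\,e^{53/9}v^3e^{-8v}\le0.09\,e^{26/9}(3/8)^3<0.086<w_0 .$$

So $\{|w|>w_0\}$ is an interval $(x_0,x_1)$. The function $\Psi$ increases up to $x_0$, decreases on $(x_0,x_1)$, and then increases to its limit $0$. It remains to check that $\Psi(x_0)\le0$.

Direct evaluation gives $w(-0.105)<0.09413$ and $0.09454<w(-0.1)<0.09455$. Hence $x_0\in(-0.105,-0.1)$. Integrating the squares of the two polynomials above gives

$$\int_0^1p^2<0.00079891,\qquad\int_{-0.1}^0p^2<0.00161564 .$$

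Since $e\,w_0^2/10>0.0024162$, we get $\Psi(-0.1)<-1.6\cdot10^{-6}$. Therefore

$$
\Psi(x_0)\le\Psi(-0.1)+0.005\,e^{1.05}\big(0.09455^2-w_0^2\big)<-1.6\cdot10^{-6}+0.8\cdot10^{-6}<0 .
$$

This proves $M(k)\le\frac89$, and hence $D(k)\ge\log\frac98-\frac1{35}$. ∎
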